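# Which Smoothing Function is Best for the Absolute Value Equation? Sharp Thresholds for Successive Linearisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several methods solve the absolute value equation $Ax-|x|=b$ in $\mathbb R^N$ by successive linearisation of a function that penalises non-complementarity. We ask how large the singular values of $A$ must be before such a method cannot fail. For almost every $b$ and every $N\ge2$, the sharp threshold for Mangasarian's function is the golden ratio. No concave function with a fixed, data-independent choice of supergradients has a threshold below $\sqrt2$. The two smoothing objectives of Abdallah, Haddou and Migot have no finite threshold when their parameter is fixed, but a homogenised form of the second one attains $\sqrt2$. For each fixed $\sigma>\sqrt2$ and $\sigma_{\min}(A)\ge\sigma$, a randomised continuation with this function finds the exact solution for every $b$, with a polynomial expected number of linear programs.

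**Keywords:** absolute value equation; successive linearisation; concave minimization; smoothing function

**AMS Subject Classification:** 90C33; 90C26; 65K05

## 1 Introduction

We study the equation
$$(AVE)\qquad Ax-|x|=b,$$
with $A\in\mathbb R^{N\times N}$, $b\in\mathbb R^N$ and $N\ge2$. It is NP-hard in general. If the smallest singular value satisfies $\sigma_{\min}(A)>1$, it has a unique solution [2], which can be computed in polynomial time (see [3]).

Mangasarian [4] proposed to solve (AVE) by successive linearisation of a concave function. His method stops after finitely many linear programs, but possibly not at a solution. Zamani and Hladík [5] modified the method and proved finite convergence under mild conditions. The schemes of [6] use costs that depend on the data and on past iterations. Norm conditions that guarantee success are known for Newton's method [7] and for sign-flipping methods [8]. We know of no such condition, independent of the dimension, for plain successive linearisation.

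Write $x=s-t$ and $y=s+t$ with $s,t\geq0$, and put $z=(s,t)$, $z_i=(s_i,t_i)$. The solutions of (AVE) are given by the points of
$$P=P(A,b)=\{z\in\mathbb R^{2N}_+ : Ax-y=b\}$$
with $s_it_i=0$ for all $i$.

Abdallah, Haddou and Migot [1] take a concave non-decreasing function $\theta$ with $\theta(0)=0$ and $\theta(+\infty)=1$, and set $\theta_r=\theta(\cdot/r)$. Their examples are $\theta^1(\tau)=\tau/(1+\tau)$ and $\theta^2(\tau)=1-e^{-\tau}$. We assume, as in these examples, that $\theta$ is $C^1$ on $[0,\infty)$. They minimise over $P$ one of
$$\Theta_r(z)=\sum_i\big(\theta_r(s_i)+\theta_r(t_i)-1\big),\qquad \Psi_r(z)=\sum_i\big(\theta_r(s_i)+\theta_r(t_i)-\theta_r(s_i+t_i)\big),$$
and compare these objectives with that of [4] by counting failures. This suggests our question. *For each objective, how large must $\sigma_{\min}(A)$ be to exclude failure, and which objective needs the least?*

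A *rule* is a map $c:\mathbb R_+^{2N}\to\mathbb R_+^{2N}$ that does not depend on $(A,b)$. From any $z^0\ge0$, the successive linearisation algorithm computes
$$[\mathrm{SLA}]\qquad z^{k+1}=\text{a vertex of }P\text{ minimising } c(z^k)^Tz .$$
It stops at $z^k$, $k\ge1$, when the gap $\Delta(z^k)=c(z^k)^T(z^k-z^{k+1})$ is zero. We say that it *succeeds* on $(A,b)$ if every run stops at the solution.

Let $\sigma^{\rm all}$ be the infimum of the $\sigma\geq1$ such that SLA succeeds for every $A$ with $\sigma_{\min}(A)>\sigma$ and every $b$. Define $\sigma^{\rm ae}$ in the same way with "almost every $b$".

A rule is *concave* if $c(z)$ is a supergradient at $z$ of a concave function $\Phi$ that is bounded below on $\mathbb R^{2N}_+$. Such supergradients are automatically non-negative. In this case
$$\Phi(z^{k+1})\le\Phi(z^k)-\Delta(z^k),\tag{1}$$
so SLA always stops.

The objective $\Psi_r$ is not concave. We make it concave by taking $r=s_i+t_i$ in the $i$-th term and rescaling:
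$$\phi_\theta(s,t)=(s+t)\,\frac{\theta\big(\frac s{s+t}\big)+\theta\big(\frac t{s+t}\big)-\theta(1)}{2\theta(\frac12)-\theta(1)},\qquad\text{for instance}\quad \phi_{\theta^1}(s,t)=\frac{9st(s+t)}{(2s+t)(s+2t)} .$$

We prove the following values. In the third and fourth rows, the supergradient used for a pair $(0,0)$ is $(1,1)$.

| Objective | $\sigma^{\rm ae}$ | $\sigma^{\rm all}$ |
|---|---|---|
| $\Theta_r$, with $r$ fixed | $\infty$ | $\infty$ |
| $\Psi_r$, with $\theta$ strictly concave | $\infty$ | $\infty$ |
| $\sum_i 2\min(s_i,t_i)$, the function of [4] on $P$ | $\frac{1+\sqrt5}2$ | $\frac{\sqrt{N-1}+\sqrt{N+3}}2$ |
| $\sum_i\phi_\theta(s_i,t_i)$, with $\theta=\theta^1$ or $\theta^2$ | $\sqrt2$ | $\sqrt N$ |
| any concave rule, separable or not | $\ge\sqrt2$ | $\ge\sqrt N$ |

The dimension disappears from $\sigma^{\rm ae}$ because of the compensation between pairs that [1] tries to prevent. For $z\in P$, let
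$$V=\{i:s_it_i>0\},\qquad Z=\{i:z_i=(0,0)\}.$$
Thus $V$ is the set of violated equations. Call $b$ *nondegenerate* if it is not in the span of $N-1$ columns of $[A-I,\,A+I]$. Almost every $b$ is nondegenerate.

**Lemma 1.1.** *If $b$ is nondegenerate, then $|V|=|Z|$ at every vertex of $P$.*

*Proof.* A vertex has at most $N$ positive coordinates, and nondegeneracy excludes fewer. The number of positive coordinates is $N+|V|-|Z|$. $\square$

Section 2 gives the convergence results and Section 3 shows that they are optimal. Section 4 estimates the number of linear programs, and Section 5 deduces an algorithm for all $b$. Section 6 treats $\Theta_r$ and $\Psi_r$.

## 2 Convergence

Let $\phi:\mathbb R_+^2\to\mathbb R_+$ be concave, symmetric, positively homogeneous and zero on the axes, with $\phi(1,1)=2$. Then
$$2\min(s,t)\le\phi(s,t)\le s+t.\tag{2}$$
Choose supergradients $c(s,t)=(c^+,c^-)\in[0,\beta]^2$, for some finite $\beta$, with $c(0,0)=(1,1)$. Applying $c$ to each pair gives a concave rule for $\Phi=\sum_i\phi(z_i)$, which we call *homogeneous*. Mangasarian's rule is $c^\pm=1\mp\operatorname{sign}(s-t)$, with $\operatorname{sign}0=0$.

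By homogeneity, $c(s,t)\cdot(s',t')\ge\phi(s',t')$, with equality when $(s',t')=(s,t)$. Hence $c^++c^-\ge2$, with equality at $(1,1)$. Also $c^+(s,0)=c^-(0,s)=0$ for $s>0$.

For $\sigma>1$ we set
$$Q(p,q)=\frac{(p+q)^2-\sigma^{-2}(p-q)^2}4,\qquad \nu=\frac1{\sigma^2-1},\qquad\kappa=\inf_{s,t>0}Q(c(s,t)),\qquad K(\sigma)=\frac\kappa\nu .$$
The preceding facts give $1-\sigma^{-2}\le\kappa\le1$. The number $\kappa$ is non-decreasing in $\sigma$, and it is continuous because $c$ is bounded. So $K$ is an increasing bijection from $(1,\infty)$ onto $(0,\infty)$.

A *multiplier* is a vector $\pi=(\lambda-A^T\lambda,\ \lambda+A^T\lambda)$ with $\lambda\in\mathbb R^N$. It satisfies $\pi^Tz=-\lambda^Tb$ on $P$. If $P\neq\emptyset$, linear programming duality gives, for each cost $c\ge0$, a multiplier $\pi\le c$ such that
$$c^Tz-\min_{z'\in P}c^Tz'=(c-\pi)^Tz\qquad(z\in P).\tag{3}$$
Moreover, the pairs $\pi_i$ of any multiplier satisfy
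$$\sum_iQ(\pi_i)=\|\lambda\|^2-\sigma^{-2}\|A^T\lambda\|^2,\tag{4}$$
which is non-positive if $\sigma_{\min}(A)\ge\sigma$.

Examining multipliers pair by pair is classical for the quadratic reformulation of complementarity problems [9]. Here the pairs in $Z$ can contribute with the wrong sign, and we must weigh them against those in $V$. Two lemmas do this.

**Lemma 2.1.**

1. *If $\gamma\ge0$ and $p,q\le\gamma$, then $Q(p,q)\ge-\nu\gamma^2$. Equality holds at $\gamma(1,-1-2\nu)$.*
2. *If $c\in[0,\beta]^2$ and $d\in\mathbb R^2_+$, then $Q(c-d)\ge Q(c)-\beta(d_1+d_2)$.*
3. *If $d\ge0$ and $q\le\beta$, then $Q(-d,q)\ge-\beta d$.*

*Proof.* With $\ell=(p+q)/2$ we have $|p-q|/2\le\gamma-\ell$. Hence $Q\ge\ell^2-\sigma^{-2}(\gamma-\ell)^2$. The right side has its minimum $-\nu\gamma^2$ at $\ell=-\nu\gamma$, which gives the first claim.

Next, $Q=a(p^2+q^2)+a'pq$ with $a,a'>0$ and $2a+a'=1$. So $Q\ge0$ on $\mathbb R_+^2$, and both partial derivatives of $Q$ are at most $\beta$ on $[0,\beta]^2$. The second claim follows from $Q(c-d)=Q(c)-\nabla Q(c)\cdot d+Q(d)$. The third follows from $Q(-d,q)\ge-a'dq$. $\square$

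**Lemma 2.2.** *Take a homogeneous rule, $\sigma_{\min}(A)\ge\sigma>1$, $z\in P$ and $\delta>0$. Let $j$ be the number of pairs $z_i$ having a coordinate in $(0,\delta]$. Then*
$$\frac\beta\delta\,\Delta(z)\ \ge\ \kappa|V|-\nu|Z|-(\kappa+\nu\beta^2)\,j .$$

*Proof.* Take $\pi\le c=c(z)$ as in (3). Call $i$ good if $i\notin Z$ and $z_i$ has no coordinate in $(0,\delta]$. For good $i$, let $d_i$ be the sum of the entries of $c_i-\pi_i$ at the positive coordinates of $z_i$. By (3), $\delta\sum_{i\text{ good}}d_i\le\Delta(z)$. Lemma 2.1 gives:

- $Q(\pi_i)\ge\kappa-\beta d_i$ for good $i\in V$;
- $Q(\pi_i)\ge-\beta d_i$ for good $i\notin V$, since the positive coordinate has cost zero;
- $Q(\pi_i)\ge-\nu$ for $i\in Z$;
- $Q(\pi_i)\ge-\nu\beta^2$ for the $j$ remaining indices.

At least $|V|-j$ indices of $V$ are good. We sum these inequalities and use (4). $\square$

**Theorem 2.3.** *Take a homogeneous rule and $\sigma=\sigma_{\min}(A)>1$. If $K(\sigma)>1$, then SLA succeeds for every nondegenerate $b$. If $K(\sigma)>N-1$, it succeeds for every $b$.*

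*Proof.* SLA stops at a vertex with $\Delta=0$. For small $\delta$ we have $j=0$, so Lemma 2.2 gives $K(\sigma)|V|\le|Z|$. Suppose that $V\neq\emptyset$. Then $|Z|\le N-1$, so $K(\sigma)\le N-1$. If $b$ is nondegenerate, Lemma 1.1 gives $K(\sigma)\le1$. $\square$

For Mangasarian's rule, $\kappa=1-\sigma^{-2}$ and $K(\sigma)=(\sigma-1/\sigma)^2$. We now compute $K$ for $\phi_\theta$.

**Theorem 2.4.** *Suppose that $\theta'$ is completely monotone, as it is for $\theta^1$ and $\theta^2$. Then the gradient of $\phi_\theta$, completed by $(1,1)$ at the origin, is a homogeneous rule, and $K(\sigma)=\sigma^2-1$ for $\sigma\ge\sqrt2$. The same holds for $\phi=4st/(s+t)$.*

*Proof.* Write $\phi_\theta=y\,h(x/y)$, where $h(u)$ is proportional to $\theta(\frac{1+u}2)+\theta(\frac{1-u}2)-\theta(1)$. The function $h$ is even, concave and $C^1$ on $[-1,1]$, with $h(0)=1$ and $h(\pm1)=0$. Its perspective $\phi_\theta$ is therefore concave, with bounded gradient
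$$c^\pm=h(u)-uh'(u)\pm h'(u),\qquad u=x/y .$$

By Bernstein's theorem, $\theta'$ is a Laplace transform, so $\theta$ is holomorphic in the right half-plane. Its derivatives of even order are non-positive on $(0,\infty)$. Expanding at $1/2$ gives $h(u)=1-\sum_{k\ge1}a_ku^{2k}$ for $|u|<1$, with $a_k\ge0$. Letting $u\to1$ gives $\sum a_k=1$. Thus
$$h-uh'=\sum_k a_k\ell_k,\qquad -h'=\sum_k a_k\mu_k,\qquad\text{where }\ \ell_k=1+(2k-1)u^{2k},\quad\mu_k=2ku^{2k-1}.$$
The weighted arithmetic-geometric mean inequality gives $u^{4k-2}\le\frac1ku^{2k}+(1-\frac1k)u^{4k}$. Hence
$$\tfrac12\mu_k^2\le2ku^{2k}+2k(k-1)u^{4k}\le(4k-2)u^{2k}+(2k-1)^2u^{4k}=\ell_k^2-1 .$$
The set $\{(\ell,\mu):\ell\ge\sqrt{1+\mu^2/2}\}$ is closed and convex, so $(h-uh')^2-\frac12h'^2\ge1$. For $\sigma\ge\sqrt2$ this gives $Q(c)\ge1$, and so $\kappa=1$. The function $4st/(s+t)$ corresponds to $h=1-u^2$. $\square$

## 3 Optimality

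To make SLA fail, we choose the point and the multiplier first and the matrix afterwards. Let $\mathcal B$ be the set of the $N$ coordinates $s_1,t_1,s_3,\dots,s_N$.

**Lemma 3.1.** *Let $\sigma>1$ and $c\in\mathbb R_+^{2N}$. Let $z\ge0$ be supported in $\mathcal B$, with $s_1,t_1>0$. For $i\ge2$, set $\gamma_i=\max(c_i^+,c_i^-)$ if $z_i=(0,0)$, and $\gamma_i=c_i^+$ otherwise. Suppose that*
$$c_1=(0,0)\qquad\text{or}\qquad Q(c_1)<\nu\sum_{i\ge2}\gamma_i^2 .\tag{5}$$
*Then there is $A$ with $\sigma_{\min}(A)>\sigma$ such that $\mathcal B$ is a basis and $z$ is a vertex of $P(A,Ax-y)$ that is optimal for the cost $c$.*

*If $c_1\ne(0,0)$, some multiplier equals $c$ on the support of $z$ and is strictly smaller elsewhere. If the support is all of $\mathcal B$, then $A$ can be taken rational.*

*Proof.* Suppose first that $c_1=(0,0)$. Take an integer $L>\sigma$ and
$$A=L\operatorname{diag}\left(\begin{pmatrix}0&1\\1&0\end{pmatrix},\,I_{N-2}\right).\tag{6}$$
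Then $\mathcal B$ is a basis and $P$ is a product. On the first block $z$ has cost zero. Each other block reads $(L-1)s_i-(L+1)t_i=b_i\ge0$, and $z_i$ is its least element. So $z$ is optimal.

Now let $c_1\neq(0,0)$. Put $\pi_1=c_1$ and $\pi_i=\gamma_i(1,-1-2\nu)$ for $i\ge2$, exchanging the two entries when $z_i=(0,0)$ and $c_i^->c_i^+$. Then $\pi\le c$, with equality on the support of $z$. By (5) and Lemma 2.1, $\sum Q(\pi_i)<0$. Lower the entries outside the support slightly, keeping this sum negative.

Write $\pi=(\lambda-\mu,\lambda+\mu)$. Then $\lambda_1>0$ and $\|\mu\|>\sigma\|\lambda\|$. Hence some multiple $A$ of an orthogonal matrix satisfies $A^T\lambda=\mu$ and $\sigma_{\min}(A)>\sigma$.

In the affine space $\{A:A^T\lambda=\mu\}$, rows $2,\dots,N$ of $A$ are free, because $\lambda_1\neq0$. The set $\mathcal B$ is a basis exactly when rows $2,\dots,N$ of
$$[\,Ae_1,\ (A-I)e_3,\ \dots,\ (A-I)e_N\,]$$
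form a nonsingular matrix. A small perturbation within the affine space achieves this. Then $z$ is a vertex, and $\pi$ certifies its optimality.

If the support of $z$ is $\mathcal B$, all non-basic reduced costs are positive. They remain positive for a nearby rational matrix, with $b=Ax-y$ recomputed. $\square$

**Lemma 3.2.** *Suppose that (5) holds with $c=c(z)$ for a non-null set of points $z\in(0,\infty)^{\mathcal B}$. Then there are a matrix $A$ with $\sigma_{\min}(A)>\sigma$ and a non-null set of $b$ for which $P(A,b)$ has a vertex with support $\mathcal B$ and zero gap. In particular, $\sigma^{\rm ae}\ge\sigma$.*

*Proof.* There are countably many rational matrices, so one of them serves in Lemma 3.1 for a non-null set of $z$. For this matrix, $z\mapsto Ax-y$ is a linear isomorphism from $\mathbb R^{\mathcal B}$ onto $\mathbb R^N$. The run $z^0=z^1=z$ stops with $V=\{1\}$. $\square$

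**Theorem 3.3.** *Every concave rule has $\sigma^{\rm ae}\ge\sqrt2$ and $\sigma^{\rm all}\ge\sqrt N$.*

*Proof.* In both parts, $\ell=(c_1^++c_1^-)/2$, so that $Q(c_1)\le\ell^2$.

a) Let $1<\sigma<\sqrt2$, and choose $\rho\in(0,1)$ with $\nu\rho^2>1$. For $(s,t,s_3,\dots,s_N)\in(\rho,1)^N$, let
$$z=\big((s,t),(0,0),(s_3,0),\dots,(s_N,0)\big),$$
and let $z'$ be obtained by exchanging the first two pairs. After relabelling the indices 1 and 2 if necessary, $\Phi(z)\le\Phi(z')$ on a non-null set of parameters. There, with $c=c(z)$,
$$0\le c^T(z'-z)=(c_2-c_1)\cdot(s,t)\le2\gamma_2-2\rho\ell .$$
So either $\ell=0$ or $\nu\gamma_2^2>\ell^2$, and Lemma 3.2 applies.

b) Let $1<\sigma<\sqrt N$. Let $u^i$ have $i$-th pair $(1,1)$ and all other pairs zero. Relabel so that $\Phi(u^1)\le\Phi(u^i)$ for all $i$, and put $c=c(u^1)$. Then $c^T(u^i-u^1)\ge0$, so $\gamma_i\ge\ell$ for all $i\ge2$. Since $\nu(N-1)>1$, condition (5) holds at $u^1$, and Lemma 3.1 gives a failing run. $\square$

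**Theorem 3.4.** *Every homogeneous rule has*
$$\sigma^{\rm ae}=K^{-1}(1)\in\Big[\sqrt2,\ \frac{1+\sqrt5}2\Big],\qquad\sigma^{\rm all}=K^{-1}(N-1).$$
*The rules of Theorem 2.4 attain the left end of the interval, and Mangasarian's rule attains the right end.*

*Proof.* Theorem 2.3 gives the upper bounds.

If $K(\sigma)<N-1$, choose $z_1>0$ with $Q(c(z_1))<\nu(N-1)$, set the other pairs to zero, and apply Lemma 3.1.

If $K(\sigma)<1$, then $Q(c(s,t))<\nu$ for some $s,t>0$. At an interior point, every supergradient is a convex combination of limits of gradients [10, Theorem 25.6]. On $\mathbb R^2_+$ the function $\sqrt Q$ is concave, being the geometric mean of two non-negative linear forms. Hence $Q(\nabla\phi)<\nu$ at some interior point of differentiability. Every selection of supergradients is continuous at such a point, so $Q(c)<\nu$ on an open set. Since $\gamma_2=1$, Lemma 3.2 applies.

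The interval comes from $(\sigma-1/\sigma)^2\le K(\sigma)\le\sigma^2-1$. $\square$

The natural start $z^0=0$ does not improve the dimension-free threshold.

**Proposition 3.5.** *Take a homogeneous rule and $1<\sigma<K^{-1}(1)$. For all large $N$ there are $A$ with $\sigma_{\min}(A)>\sigma$ and a non-null set of $b$ for which every run from $z^0=0$ fails.*

*Proof.* Take the $2\times2$ matrix $A_0$ and the right-hand sides obtained above from Lemma 3.2. For each of them, the vertex $\hat z$ with zero gap is the only feasible point with $y_2=0$. So it is the unique minimiser of $y_1+y_2+Ty_2$ for all $T\ge T_0$. By passing to a non-null subset, we may use a single $T_0$.

Let $n=N-2$ and $\omega=n^{-3/4}$. For $i\ge3$, append the equations
$$2x_i-\omega\big(A_0(x_1,x_2)^T\big)_2-y_i=d_i-\omega b_2,$$
with arbitrary $d_i>0$. The new matrix differs from $\operatorname{diag}(A_0,2I)$ by at most $n^{-1/4}\|A_0\|$ in norm. As $\sigma<2$, we have $\sigma_{\min}(A)>\sigma$ for large $n$.

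On $P$ the new equations read $s_i-3t_i=d_i+\omega y_2$. The first linear program minimises $\sum_i y_i$. It therefore sets $t_i=0$ for $i\geq3$ and minimises $y_1+y_2+n^{1/4}y_2$ on the first block. For large $n$, $z^1$ consists of $\hat z$ and of complementary pairs. These pairs contribute zero to $c(z^1)^Tz^1$, so $\Delta(z^1)=0$. $\square$

## 4 Error and complexity estimate

In this section and the next, we fix a homogeneous rule and a number $\sigma>K^{-1}(1)$, and we assume $\sigma_{\min}(A)\ge\sigma$. Then $\sigma>\sqrt2$ and $\kappa>\nu$. We set
$$\varepsilon=\frac{\kappa-\nu}{2(\kappa+\nu\beta^2)}\in\big(0,\tfrac12\big),\qquad\alpha=\frac{\kappa-\nu}{2\beta}.$$

Let $b$ be arbitrary and let $\bar x$ solve (AVE). In the spirit of smoothed analysis [11], we replace $b$ by
$$b_r=b+rA\xi,\qquad\xi\text{ uniform on }[-1,1]^N .$$

Since $\|A^{-1}\|\le1/\sqrt2$, the map $x\mapsto x-A^{-1}|x|$ has an inverse $H$ with Lipschitz constant at most $2+\sqrt2<4$. The maps $w\mapsto H(a+A^{-1}w)$ have Lipschitz constant at most $1+\sqrt2<3$. In particular, the solution $x_r=H(A^{-1}b+r\xi)$ for $b_r$ satisfies
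$$\|x_r-\bar x\|\le4\sqrt N\,r .\tag{7}$$

The next two lemmas give a robust form of Lemma 1.1.

**Lemma 4.1.** *For fixed $a\in\mathbb R^N$, $J\subset\{1,\dots,N\}$ and $\tau>0$,*
$$\mathbb P\big(\|H(a+r\xi)_J\|\le\tau\big)\le(3\tau/r)^{|J|}.$$

*Proof.* Let $\xi,\xi'$ belong to the event and agree outside $J$. Let $v$ be the difference of their images under $H(a+r\,\cdot)$. The equations outside $J$ give $\|v_{J^c}\|\le\|v\|/\sqrt2$, so $\|v\|\le\sqrt2\|v_J\|\le2\sqrt2\,\tau$. Hence
$$r\|\xi-\xi'\|\le(1+1/\sqrt2)\|v\|\le6\tau .$$
Given $\xi_{J^c}$, the event thus confines $\xi_J$ to a cube of side $6\tau/r$. $\square$

**Lemma 4.2.** *Let $R\ge r$, $\eta\in(0,1)$ and*
$$\delta=R\Big(\frac{\eta\, r}{42N^{5/2}R}\Big)^{2/\varepsilon}.$$
*With probability at least $1-\eta$, every vertex $z$ of $P(A,b_r)$ with $0<\Phi(z)\le R$ satisfies $\Delta(z)\ge\alpha\delta$.*

*Proof.* Almost surely $b_r$ is nondegenerate, so such a vertex has $|V|=|Z|=k\ge1$. Let $j$ be as in Lemma 2.2. If $j\le\varepsilon k$, that lemma gives $\Delta(z)\ge\alpha\delta k$. It remains to bound the probability that some such vertex has $j>\varepsilon k$.

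For this vertex, put $w=2\min(s,t)=y-|x|$. Then $x=H(A^{-1}b+r\xi+A^{-1}w)$, and $0\le w_i\le R$ by (2). Let
$$S=\{i:w_i>2\delta\},\qquad J=\{i\notin V:|x_i|\le\delta\},\qquad m=|J|\geq1.$$
The pairs counted by $j$ are those of $V\setminus S$ and of $J\setminus Z$. Hence $j=(k-|S|)+(m-k)=m-|S|$. Also $m\le k+j\le2j/\varepsilon$. It follows that
$$|S|\le(1-\varepsilon/2)\,m .$$

Define $\hat w$ by rounding $w_i$ down to a multiple of $2\delta$ for $i\in S$, and by $\hat w_i=0$ otherwise. Then $\|w-\hat w\|\le2\delta\sqrt N$, so
$$\big\|H(A^{-1}b+r\xi+A^{-1}\hat w)_J\big\|\le7\delta\sqrt N .$$

For a given $m$, there are at most $N^m$ sets $J$ and at most $N^m$ sets $S$. For each $S$ there are at most $(R/\delta)^{(1-\varepsilon/2)m}$ vectors $\hat w$. By Lemma 4.1, the probability is at most
$$\sum_{m\ge1}\Big[N^2\Big(\frac R\delta\Big)^{1-\varepsilon/2}\,\frac{21\,\delta\sqrt N}r\Big]^m=\sum_{m\ge1}\Big(\frac\eta2\Big)^m\le\eta.\qquad\square$$

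**Theorem 4.3.** *Let $x^0$ be independent of $\xi$. Start SLA on $(A,b_r)$ from the point $z^0$ formed by the positive and negative parts of $x^0$. With probability at least $1-\eta$, it stops at $x_r$ after at most*
$$2+\frac1\alpha\left[\frac{42\beta N^{5/2}}\eta\Big(4N+\frac{\|x^0-\bar x\|_1}r\Big)\right]^{2/\varepsilon}$$
*linear programs.*

*Proof.* Let $z_r\in P(A,b_r)$ be formed by the positive and negative parts of $x_r$. Put $R=\beta(4Nr+\|x^0-\bar x\|_1)$. Since $\Phi(z^0)=0$, concavity and (7) give
$$\Phi(z^1)\le c(z^0)^T(z^1-z^0)\le c(z^0)^T(z_r-z^0)\le\beta\|x_r-x^0\|_1\le R .$$
On the event of Lemma 4.2, inequality (1) shows that $\Phi$ then decreases by at least $\alpha\delta$ at each step until it vanishes. This takes at most $R/(\alpha\delta)$ steps. We add the first linear program and the one used for the stopping test. $\square$

## 5 Algorithm

The bound of Theorem 4.3 depends on $r$ only through $\|x^0-\bar x\|_1/r$. We can therefore decrease $r$ geometrically with warm starts, and finish with the linear system of [1, Remark 4]. Assume $b\ne0$ and set
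$$x^0=0,\qquad r_0=3\|b\|,\qquad T=\Big\lceil2+\alpha^{-1}\big(1008\,\beta N^{7/2}\big)^{2/\varepsilon}\Big\rceil .$$

**[Homogeneous-AVE]** For $k=1,2,\dots$, with $r_k=2^{-k}r_0$:

1. Draw $\xi$ and run SLA on $(A,b+r_kA\xi)$ from $x^{k-1}$, for at most $T$ linear programs. Repeat with a new $\xi$ until the perturbed equation is solved, and call its solution $x^k$.
2. Solve $(A-\operatorname{diag}(\operatorname{sign}x^k))\,x=b$. Stop if $x$ solves (AVE).

**Theorem 5.1.** *Under the assumptions of Section 4, let $b\neq0$ be arbitrary and let $x_{\min}$ be the least non-zero $|\bar x_i|$. In exact arithmetic, the algorithm returns $\bar x$ almost surely. The expected number of linear programs is at most*
$$2T\Big(1+\log_2\frac{12\sqrt N\,\|b\|}{x_{\min}}\Big).$$

*Proof.* We have $\|\bar x\|=\|H(A^{-1}b)-H(0)\|\le r_0$. Together with (7), this gives $\|x^k-\bar x\|\le4\sqrt Nr_k$ for all $k\ge0$. Hence $\|x^{k-1}-\bar x\|_1\le8Nr_k$. By Theorem 4.3 with $\eta=1/2$, each attempt in step 1 succeeds with conditional probability at least $1/2$.

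Once $4\sqrt Nr_k<x_{\min}$, the matrix $D=\operatorname{diag}(\operatorname{sign}x^k)$ satisfies $D\bar x=|\bar x|$. Since $A-D$ is invertible, step 2 returns $\bar x$. $\square$

**Remark 1 (Size of the bound).** For integer data, Cramer's rule bounds the logarithm by a polynomial in the input length. With $\phi_{\theta^1}$ or $\phi_{\theta^2}$, any fixed $\sigma>\sqrt2$ is allowed. The degree $7/\varepsilon$ of $T$ is large, and it tends to infinity as $\sigma$ approaches the threshold. The theorem is a guarantee for successive linearisation; on these instances, fixed-point iteration has a better bound.

**Remark 2 (The rule must be fixed).** Theorem 3.3 does not cover methods that do extra work at a stationary vertex, in the spirit of [5]. For example, let $b$ be nondegenerate and $\sigma=\sigma_{\min}(A)>1$. Take a homogeneous rule, and suppose a vertex stays optimal when $c(0,0)$ is replaced by $c(1,0)$, and also when it is replaced by $c(0,1)$. The basic costs determine the multiplier, so the same $\pi$ serves in both cases, and $\pi_i\le0$ on $Z$. Every term of (4) is then non-negative, and those of $V$ are positive. Hence $V=\emptyset$.

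## 6 The two smoothing objectives

We now apply SLA to the gradients of $\Theta_r$ and $\Psi_r$. We work on $P$, as advised for implementation in [1, Remark 2], without the optional lower bound on $s+t$ and without the final linear system.

Up to a positive factor, the gradient of $\Theta_r$ is $c^r(z)=\theta'(z/r)/\theta'(0)$, taken componentwise. As $r\to\infty$ it tends to the all-ones vector $e$. The next result shows that continuation from a large $r$ has the threshold of the single linear program $\min_P e^Tz$.

**Proposition 6.1.**

1. *For fixed $r$, the rule $c^r$ has $\sigma^{\rm ae}=\infty$.*
2. *If $\sigma_{\min}(A)>\sqrt N$, then for every $b$, every $z^0$ and all sufficiently large $r$, the point $z^1$ solves (AVE).*
3. *If $1<\sigma<\sqrt N$, there are $A$ with $\sigma_{\min}(A)>\sigma$ and a non-empty open set of $b$ with the following property. From any $z^0$, if the first value of $r$ is sufficiently large, then $z^1$ is not a solution and all later iterates equal $z^1$, whatever the later values of $r$.*

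*Proof.* 1. Since $\theta$ is concave and bounded, $\theta'$ tends to zero at infinity. For any $\sigma>1$, condition (5) therefore holds when $s_1$ and $t_1$ are large, because $\gamma_2=1$. Apply Lemma 3.2.

2. Let $z$ minimise $e^Tz$ on $P$, with multiplier $\pi\le e$, and let $\sigma=\sigma_{\min}(A)$. Then $Q(\pi_i)=1$ on $V$ and $Q(\pi_i)\ge-\nu$ elsewhere. By (4), $|V|\le\nu(N-|V|)$, that is, $|V|\le N/\sigma^2<1$. As $P$ has finitely many vertices, a vertex that is optimal for a cost close to $e$ is also optimal for $e$.

3. Let $z$ be the indicator vector of $\mathcal B$. Apply Lemma 3.1 with $c=e$, which is allowed because $\nu(N-1)>1$. The costs whose non-basic reduced costs are all positive form an open convex set $\mathcal C$. It contains $e$ and $e-z$. Each $c^r(z)$ lies on the compact segment joining these two vectors.

The function $\tau\mapsto\theta'(\exp\tau)$ is continuous, monotone and bounded, hence uniformly continuous. So for all $\tilde z\in\mathbb R^{\mathcal B}$ near $z$, we have $c^r(\tilde z)\in\mathcal C$ for every $r>0$. These points $\tilde z$ give an open set of right-hand sides. For large $r$ we also have $c^r(z^0)\in\mathcal C$. Hence $z^1=\tilde z$, and $\tilde z$ is the unique solution of every later linear program. $\square$

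The objective $\Psi_r$ fails by cycling.

**Proposition 6.2.** *Let $\theta$ be strictly concave and let $A$ be the matrix (6), with any real $L>1$. For a non-empty open set of $b$, SLA with the gradient of $\Psi_r$ has a run that never stops and never reaches the solution, even if $r$ changes between iterations. Hence $\sigma^{\rm ae}=\infty$.*

*Proof.* Since $P$ is a product, it suffices to take $N=2$. For $b=(-L,-L)$, the polyhedron has the two nondegenerate vertices
$$u=\Big(\big(\tfrac{L-1}2,\tfrac{L+1}2\big),(0,0)\Big),\qquad v=\Big((0,0),\big(\tfrac{L-1}2,\tfrac{L+1}2\big)\Big).$$
Vertices with the same supports exist for all nearby $b$. The gradient of $\Psi_r$ at $u$ is positive on the first pair and zero on the second. The unique minimiser of this cost is the only feasible point with $z_1=(0,0)$, namely $v$. In the same way, $v$ leads to $u$. Finally, $\sigma_{\min}(A)=L$ is arbitrary. $\square$

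The same example displays the golden ratio. At $u$, Mangasarian's cost is $((2,0),(1,1))$. The basic costs force $\lambda=(1,-1/L)$, so
$$\pi_2=(-L-1/L,\ L-1/L).$$
Thus $u$ has zero gap exactly when $L-1/L\le1$. For $L=3/2$, Mangasarian's rule stops at $u$ and $\Psi_r$ cycles. By Theorems 2.3 and 2.4, $\phi_{\theta^1}$ and $\phi_{\theta^2}$ reach the solution from every start.

## Conclusion and Perspectives

For almost every right-hand side, successive linearisation with a homogeneous rule solves (AVE) under a condition on $\sigma_{\min}(A)$ that does not depend on the dimension. Among fixed concave rules the best threshold is $\sqrt2$. It is attained by the second objective of [1] once that objective is homogenised.

Two questions remain open. We do not know whether a fixed non-concave rule can have $\sigma^{\rm ae}<\sqrt2$ in every dimension. We also do not know whether, above the threshold and for nondegenerate $b$, the number of linear programs is polynomial without random perturbation.
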